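\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{The cost of multilevel derivative-free Bayesian inversion\\
at small noise, for smooth nondegenerate models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilevel ensemble Kalman methods need only values of a hierarchy of approximate forward models, but their limit is in general not the posterior. Likelihood-based multilevel methods have the right target, but their guarantees are for a fixed noise level. We determine the cost of a true posterior expectation as a function of both the tolerance $\epsilon$ and the noise level $\sigma$. We assume a Gaussian prior of any dimension, a fixed number of observations, and evidence bounded from below. The model and the quantity of interest have $k\ge2$ derivatives and the model is nondegenerate, both in the sense of Malliavin calculus. The hierarchy only needs a strong error $2^{-\beta\ell/2}$ in all moments, at cost $2^{\gamma\ell}$. If $\gamma<(1-1/k)\beta$, a derivative-free ensemble algorithm reaches error $\epsilon$ at cost $\mathcal O(\epsilon^{-2})$, uniformly in $\sigma\in(0,1]$. For all $\beta$ and $\gamma$, we give an explicit cost that the algorithm attains up to an arbitrarily small power of $\epsilon$, and that no algorithm can improve in the worst case by more than logarithmic factors. We verify the assumptions on the model for log-normal Darcy flow with an untruncated prior and for hypoelliptic diffusions observed at finitely many times.
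\end{abstract}

\section{Introduction}\label{sec:intro}
This paper studies how expensive it is to compute a Bayesian posterior when the forward model is a black box that can be run at several accuracies. Bouillon, Ingelaere and Samaey \cite{BIS} showed that, in this setting, a broad family of ensemble Kalman methods can be simulated at essentially the usual multilevel Monte Carlo (MLMC) cost. Those methods move particles towards the data and use no likelihood weights, which makes them attractive when the data are accurate. Their error, however, is measured against a mean-field model, and for nonlinear problems this model generally differs from the posterior \cite{ESS}.

We ask whether the posterior itself can be computed at that cost, from the same information, however small the noise is. The answer depends on the smoothness of the exact model, and we locate the threshold.

\subsection{Bayesian inversion with accurate data}\label{sec:intro:bip}
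Let the parameter $u=(u_1,u_2,\ldots)$ be a finite or infinite sequence of independent standard normal variables, such as the Karhunen--Lo\`eve coefficients of a Gaussian field. We observe
\[
y=\cG(u)+\sigma\eta\in\R^m,\qquad \eta\sim\mathcal N(0,I),\qquad 0<\sigma\le1 .
\]
With $\rho_\sigma$ the density of $\mathcal N(0,\sigma^2I)$, the posterior expectation of a scalar quantity of interest (QoI) $\cQ$ is
\begin{equation}\label{eq:post}
\pi(\cQ)=\frac{Z(\cQ)}{Z(1)},\qquad Z(\cQ):=\E\bigl[\cQ(u)\,\rho_\sigma(\cG(u)-y)\bigr],
\end{equation}
where $y$ is held fixed. The number $Z(1)$ is the \emph{evidence}. When there are more parameters than observations and $\sigma$ is small, the posterior lies in a thin layer around the curved set $\{\cG=y\}$.

\begin{example}[Darcy flow]\label{ex:darcy}
On $\mathcal D=(0,1)^2$, let the pressure $P$ solve $-\nabla\cdot(a\nabla P)=f_0$ with $P=0$ on $\partial\mathcal D$. The source $f_0$ lies between two positive constants, and
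\[
\log a=\sum_{i\in\mathbb N_0^2\setminus\{0\}}u_i\,(\pi^2|i|^2+9)^{-1}\phi_i,
\]
with $\phi_i$ the normalized cosine basis. The model $\cG$ returns $P$ at $m$ distinct interior points, and $\cQ$ is a coefficient $u_i$ or a point value of $P$. This is the inverse problem of \cite[Section~7.2]{BIS}, without truncation of the prior.
\end{example}

\begin{example}[Filtering a diffusion]\label{ex:sde}
Let $\mathrm dX=V_0(X)\,\mathrm dt+\sum_{i\ge1}V_i(X)\circ\mathrm dW^i$ with a fixed $X_0$. The finitely many vector fields are bounded with all their derivatives and satisfy the uniform H\"ormander condition of \cite{KS}; uniform ellipticity is a special case. Let $u$ contain the Schauder coefficients of $W$. For fixed $N$, set $\cG=(HX_1,\ldots,HX_N)$ with $H$ of full row rank, and $\cQ=\varphi(X_N)$ with all derivatives of $\varphi$ bounded. Then $\pi(\cQ)$ is an expectation under the exact nonlinear filter.
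\end{example}

\subsection{Multilevel Monte Carlo}
MLMC \cite{Giles} estimates the mean of an expensive random variable $Y_L$ by sampling the terms of $\E[Y_0]+\sum_{\ell=1}^L\E[Y_\ell-Y_{\ell-1}]$ separately. It pays off when the differences are small, so that few expensive samples are needed.

Applied directly to \eqref{eq:post}, it meets two obstacles. First, only a fraction of order $\sigma^m$ of the prior samples carries appreciable weight. Second, a model whose error is much larger than $\sigma$ puts its weight on a different layer, so its likelihood is useless as a control variate. As $\sigma$ decreases, this happens on more and more levels.

\subsection{Related work and objectives}
Single-ensemble multilevel methods were introduced for the ensemble Kalman filter in \cite{HLT}, generalized in \cite{BIS}, and recently analyzed for McKean--Vlasov SDEs in \cite{BS}. All of them approximate mean-field laws. True posteriors are targeted by multilevel Markov chains \cite{DKST}, sequential samplers \cite{BJLTZ}, particle filters \cite{JKLZ}, and ratio estimators \cite{SST}, whose cost bounds are stated for a fixed noise level.

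Robustness to small noise is proved in \cite{SSW} for methods based on the Laplace approximation, when the posterior concentrates at a point. Concentration on a manifold is addressed by the sampler of \cite{AGT}. Both use derivatives and a single model. Malliavin integration by parts also removes the small parameter from \eqref{eq:post} \cite{FLLL}, but it requires derivatives of the model to be simulated.

Closest to our work are multilevel estimators of a density, which is the limit of $Z(1)$ as $\sigma\to0$. Kernel smoothing \cite{GNR} needs only model values, but its variance grows as the kernel narrows. Numerical smoothing \cite{BBT} avoids this for discretized SDEs by solving for selected Gaussian inputs, and relies on the regularity of the discretization in those inputs.

Several ingredients below are known. Solving a randomly perturbed equation and weighting by a Jacobian is the idea of implicit sampling \cite{CT}, randomize-then-optimize \cite{BSHL}, and optimization Monte Carlo \cite{MW}. Searching the span of an ensemble comes from ensemble Kalman inversion (EKI) \cite{ILS}, and prior-preserving combinations of samples are used in elliptical slice sampling \cite{MAM}. Trading smoothness for convergence of densities appears in \cite{BC}. Our lower bound uses Bakhvalov's averaging argument (see \cite{Novak}); lower bounds with level-dependent costs appear in \cite{CDMR}.

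We have two objectives: (i) to construct an algorithm for \eqref{eq:post} that uses only values of the hierarchy, needs no regularity of the approximate models and no known good directions, and has a cost that stays bounded as $\sigma\to0$; and (ii) to show that its dependence on $\epsilon$ and $\sigma$ is essentially optimal among all algorithms. We are not aware of earlier results of either kind.

\subsection{Overview of the paper}
Section~\ref{sec:notation} collects notation and standard facts. Section~\ref{sec:frame} describes the algorithm, and Section~\ref{sec:conv} states the assumptions and the two main theorems. These are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:concl} concludes, and Appendix~\ref{sec:app} treats the two examples.

\section{Notation and prerequisites}\label{sec:notation}
We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|X\|_p=\E[|X|^p]^{1/p}$. The Gaussian Sobolev space $\mathbb D^{k,p}$ is the completion of the polynomials in $u$ under
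\[
\|F\|_{k,p}:=\sum_{j=0}^k\bigl\|\,|D^jF|_{\mathrm{HS}}\bigr\|_p ,
\]
where $|D^jF|_{\mathrm{HS}}$ is the $\ell^2$-norm of the array of all $j$th partial derivatives. The relation $A\lesssim B$ means $A\le CB$, and $A\eqsim B$ means $A\lesssim B\lesssim A$. The constant $C$ may depend on $m$, on the constants in the assumptions, on the moment order, and on the fixed parameters $z_0$, $\nu$, $\theta$ and $J$ introduced below. It never depends on $\epsilon$, $\sigma$, $y$, the level, or the dimension of $u$.

\begin{property}[Area formula \cite{EG}]\label{pr:area}
If $v$ is a $C^1$ map from a cube in $\R^m$ to $\R^m$ and $\psi\ge0$ is measurable, then $\int\sum_{t:\,v(t)=z}\psi(t)\,\mathrm dz=\int\psi\,|\det Dv|\,\mathrm dt$.
\end{property}

\begin{property}[Meyer's inequalities and hypercontractivity {\cite[Sections~1.4--1.5]{Nualart}}]\label{pr:meyer}
Let $1<p<\infty$. The operator $\mathsf N$ that multiplies the $n$th Wiener chaos by $n$ is bounded from $\mathbb D^{j+2,p}$ to $\mathbb D^{j,p}$, also for Hilbert-space-valued functions. On each fixed chaos, the $p$-norm and the $2$-norm are equivalent.
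\end{property}

\begin{property}[Morrey's inequality \cite{GT}]\label{pr:morrey}
On a cube in $\R^J$ and for $p>J$, the space $W^{k,p}$ embeds continuously in $C^{k-1,1-J/p}$.
\end{property}

\begin{property}[Marcinkiewicz--Zygmund inequality \cite{Gut}]\label{pr:mz}
For independent centered $X_i$ and $p\ge2$, we have $\|\sum_iX_i\|_p^2\lesssim\sum_i\|X_i\|_p^2$.
\end{property}

\section{Presentation of the framework}\label{sec:frame}
We treat the QoI as one more model output and write $\cF=(\cG,\cQ)$. Only approximations $\cF_\ell$, $\ell\ge0$, can be evaluated. Section~\ref{sec:conv} attaches an accuracy rate $\beta$ and a cost rate $\gamma$ to them, and a smoothness $k$ to $\cF$. We abbreviate
\[
\delta_\ell:=2^{-\beta\ell/2},\qquad r:=2\gamma/\beta,\qquad \alpha:=1-1/k ,
\]
so that accuracy $\delta_\ell$ costs $\delta_\ell^{-r}$. The algorithm has two fixed parameters, an integer $J>m$ and a number $0<\theta\le1/(3m+8)$. We put $M_\ell:=\delta_\ell^{-\theta}$.

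\subsection{An exact representation}\label{sec:frame:exact}
Draw an ensemble $\xi^0,\ldots,\xi^J$ independently from the prior, and set
\[
U(t):=\frac{\xi^0+t_1\xi^1+\cdots+t_J\xi^J}{\sqrt{1+|t|^2}},\qquad f(t)=(g(t),q(t)):=\cF(U(t)),\qquad t\in\R^J.
\]
Every $U(t)$ is distributed as the prior. Let $T=[0,1]^J$ and $T'=[-1,2]^J$, and let $\chi(t)=\prod_j6\,(t_j(1-t_j))_+$, a Lipschitz probability density on $T$. Then
\begin{equation}\label{eq:ens}
Z(\cQ)=\E\int\chi\,q\,\rho_\sigma(g-y)\,\mathrm dt .
\end{equation}

Next draw $x$ uniformly from $T$ and $\eta\sim\mathcal N(0,I)$, independently of each other and of the ensemble. Let $z=y+\sigma\eta$ be the perturbed data. Each set $I\subset\{1,\ldots,J\}$ with $m$ elements defines an $m$-dimensional \emph{slice}
\[
P_I:=\{t\in T' : t_j=x_j\text{ for }j\notin I\}.
\]
We will solve $g(t)=z$ on the slices and discard roots at which the slice is poorly aligned. For $A\in\R^{m\times J}$, let $A_I$ consist of the columns in $I$, and define
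\begin{equation}\label{eq:w}
\Delta(A):=\max_I|\det A_I|,\qquad
w_I(A):=\frac{(2|\det A_I|-\Delta(A))_+}{\sum_{I'}|\det A_{I'}|\,(2|\det A_{I'}|-\Delta(A))_+},
\end{equation}
with $w_I(A)=0$ if $\Delta(A)=0$. If $\Delta(A)>0$, the denominator is at least $\Delta(A)^2$, so $w_I(A)\le1/\Delta(A)$, and we have $\sum_Iw_I(A)|\det A_I|=1$.

For a $C^1$ map $v\colon T'\to\R^m$ and a function $\psi$, put
\[
S[v,\psi]:=\sum_I\ \sum_{t\in P_I:\ v(t)=z}\chi(t)\,w_I(Dv(t))\,\psi(t).
\]
Suppose that $\psi$ is continuous and that $v$ and $\psi$ do not depend on $(x,\eta)$. Property~\ref{pr:area} gives
\begin{align}
\E_\eta\,S[v,\psi]&=\sum_I\int_{P_I}\chi\,w_I(Dv)\,|\det (Dv)_I|\,\psi\,\rho_\sigma(v-y),\label{eq:area1}\\
\E_{x,\eta}\,S[v,\psi]&=\int_T\chi\,\psi\,\rho_\sigma(v-y)\,\mathbf 1_{\Delta(Dv)>0}.\label{eq:area2}
\end{align}
We will see that $S[g,q]$ is therefore an unbiased estimator of $Z(\cQ)$. Its weights contain no negative power of $\sigma$.

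\subsection{Single-level simulation algorithm}\label{sec:frame:sl}
The models $\cF_\ell$ may be rough, so we smooth them in the variable $t$. Fix $\Psi\in C_c^\infty(\R^J)$ such that $\psi\mapsto\sum_{i\in\mathbb Z^J}\psi(i)\Psi(\cdot-i)$ reproduces all polynomials of degree less than $k$. (Blending the Lagrange interpolants on the grids $i+\{0,\ldots,k-1\}^J$ with a smooth, shift-invariant partition of unity gives such an operator.) With $h_\ell=\delta_\ell^{1/k}$, define
\begin{equation}\label{eq:sur}
f_\ell(t)=(g_\ell(t),q_\ell(t)):=\sum_{i\in\mathbb Z^J}\cF_\ell(U(h_\ell i))\,\Psi(t/h_\ell-i).
\end{equation}
This function is never assembled. Its value and derivative at a point need a bounded number of evaluations of $\cF_\ell$, which are made on demand.

Write $M=M_\ell$, $\omega=M^{-2m-6}$ and $R=\sqrt m\,\omega$. For each $I$, start a particle at every $s\in P_I$ whose coordinates in $I$ lie in $\omega\mathbb Z\cap(-\omega,1+\omega)$. The index $s$ is understood to carry its $I$. The functions $\Lambda_s(t)=\prod_{j\in I}(1-|t_j-s_j|/\omega)_+$ belonging to one slice sum to one on $P_I\cap T$. Each particle is treated as follows.
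\begin{enumerate}[label=\arabic*.]
\item \emph{Retain} it if the gain $K=(Dg_\ell(s))_I^{-1}$ exists, $|K|\le M^{m+1}$, and $|K(z-g_\ell(s))|\le3R$.
\item Starting from $t=s$, apply $\lceil M\rceil$ times the update
\begin{equation}\label{eq:update}
t\leftarrow t+K\bigl(y+\sigma\eta-g_\ell(t)\bigr)
\end{equation}
to the coordinates in $I$. Call the result $t_s$.
\end{enumerate}
The retained particles define the weighted sum
\begin{equation}\label{eq:Shat}
\widehat S_\ell[\psi]:=\sum_{s\text{ retained}}\Lambda_s(t_s)\,\chi(t_s)\,\min\{2M,\,w_I(Dg_\ell(t_s))\}\,\psi(t_s).
\end{equation}
The update \eqref{eq:update} has the form of an EKI step. Here the gain is local, and both the gain and the perturbation of the data are kept fixed.

\subsection{Multilevel simulation algorithm}\label{sec:frame:ml}
Once the model error is well below the noise, reweighting the particles is more accurate than moving them. We fix a switching level $\ell_*\in\mathbb N_0\cup\{\infty\}$ and abbreviate the subscript $\ell_*$ to $*$. With $\Pi$ the projection onto the closed unit ball of $\R^m$, let
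\begin{equation}\label{eq:Y}
Y_\ell:=\begin{cases}\widehat S_\ell[q_\ell]&\text{if }\ell\le\ell_*,\\ \widehat S_*[q_\ell\cR_\ell]&\text{if }\ell\ge\ell_*,\end{cases}
\qquad
\cR_\ell:=e^{-\eta\cdot b_\ell-|b_\ell|^2/2},\qquad b_\ell:=\Pi\Bigl(\frac{g_\ell-g_*}\sigma\Bigr).
\end{equation}
The two cases agree at $\ell=\ell_*$. Set $Y_{-1}=0$. The multilevel estimators are
\begin{equation}\label{eq:ml}
\widehat Z(\cQ):=\sum_{\ell=0}^L\frac1{n_\ell}\sum_{i=1}^{n_\ell}(Y_\ell-Y_{\ell-1})^{(\ell,i)},\qquad
\widehat\pi(\cQ):=\frac{\widehat Z(\cQ)}{\max\{\widehat Z(1),z_0\}} .
\end{equation}
Each term $(\ell,i)$ uses its own independent draw of $(\xi^0,\ldots,\xi^J,x,\eta)$, shared by its two levels. The number $z_0>0$ is a lower bound on the evidence. In the terminology of \cite{BIS}, this is a multiple-ensemble method, with an ensemble size that does not depend on the tolerance.

\section{Theoretical properties and convergence}\label{sec:conv}
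\subsection{Assumptions}
All norms below are taken under the prior. The cost of an algorithm is the total cost of its model evaluations.

\begin{assumption}\label{ass:hier}
There are $\beta,\gamma>0$ and constants $C_p$ such that, for all $\ell\ge0$ and $p\ge2$:
\begin{enumerate}[label=(\roman*)]
\item $\cF_\ell$ is measurable and $\|\cF_\ell-\cF\|_p\le C_p2^{-\beta\ell/2}$;
\item one evaluation of $\cF_\ell$ costs $2^{\gamma\ell}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:model}
There is an integer $k\ge2$ such that, for all $p\ge2$:
\begin{enumerate}[label=(\roman*)]
\item $\cF\in\mathbb D^{k,p}$ and $\|\cF\|_{k,p}\le C_p$;
\item the $m\times m$ matrix $\Sigma=D\cG\,D\cG^\top$ satisfies $\|1/\det\Sigma\|_p\le C_p$.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:hier} corresponds to parts (iii) and (iv) of \cite[Assumption~1]{BIS}, required only under the prior. Assumption~\ref{ass:model} concerns the exact model alone. Its second part is the usual nondegeneracy condition of Malliavin calculus, and it requires at least as many parameters as observations. The model need not be close to linear, and the posterior may have many modes.

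\begin{remark}[On the evidence]
We will assume $Z(1)\ge z_0$. This holds for typical data, uniformly in $\sigma$. Indeed, $Z(1)$ is the density of the data at $y$. If $y$ is drawn from the model, then $\Prob(Z(1)<z_0)\lesssim z_0B^m+B^{-2}$ for every $B>0$, as one sees by splitting at $|y|=B$. The constant here is independent of $z_0$.
\end{remark}

\subsection{Convergence rates}
A model error $\delta$ turns out to affect the posterior by an amount
\[
e(\delta):=\min\{\delta^\alpha,\ \delta/\sigma\}.
\]
The resulting cost is $W(\epsilon,\sigma):=\epsilon^{-2}\max\{e(\delta)^2\delta^{-r}:\ \delta\le1,\ e(\delta)\ge\epsilon\}$. The two branches of $e$ meet at $\delta=\sigma^k$, and evaluating the maximum gives
\begin{equation}\label{eq:W}
W(\epsilon,\sigma)=\begin{cases}
\epsilon^{-2}&\text{if }\gamma\le\alpha\beta,\\
\min\{\epsilon^{-r/\alpha},\ \epsilon^{-2}\sigma^{-k(r-2\alpha)}\}&\text{if }\alpha\beta<\gamma\le\beta,\\
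\min\{\epsilon^{-r/\alpha},\ (\sigma\epsilon)^{-r}\}&\text{if }\gamma>\beta.
\end{cases}
\end{equation}
In particular,
\begin{equation}\label{eq:scale}
W(\epsilon,\sigma)\le(\epsilon'/\epsilon)^{\max\{2,r/\alpha\}}\,W(\epsilon',\sigma)\qquad\text{for }\epsilon\le\epsilon'\le1 .
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:hier} and~\ref{ass:model} hold, and fix $p\ge2$, $\nu>0$ and $z_0>0$. There are $\theta$ and $J$, depending only on $m,k,\beta,\gamma,p,\nu$, with the following property. For all $\epsilon,\sigma\in(0,1]$, one can choose $\ell_*$, $L$ and $n_\ell$ such that the estimator \eqref{eq:ml} satisfies
\[
\|\widehat\pi(\cQ)-\pi(\cQ)\|_p\lesssim\epsilon\qquad\text{for every $y$ with }Z(1)\ge z_0,
\]
for a cost
\[
\mathrm{Cost}\lesssim\begin{cases}\epsilon^{-2}&\text{if }\gamma<(1-1/k)\beta,\\ \epsilon^{-\nu}\,W(\epsilon,\sigma)&\text{otherwise.}\end{cases}
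\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:upper}, which also gives the parameter choices.
\end{proof}

The second theorem applies to every randomized algorithm that learns about $\cF$ only by evaluating the $\cF_\ell$. Points and levels may be chosen adaptively.

\begin{theorem}\label{thm:lower}
Fix $m\ge1$, $k\ge2$ and $\beta,\gamma>0$. There are positive constants $(C_p)_p$, $z_0$, $\epsilon_0$ and $C$ such that the following holds for all $\epsilon\le\epsilon_0$ and $\sigma\in(0,1]$. Suppose that an algorithm estimates $\pi(\cQ)$ with root-mean-square error at most $\epsilon$ for every problem that satisfies Assumptions~\ref{ass:hier} and~\ref{ass:model} with these constants and has $Z(1)\ge z_0$. Then, for at least one such problem,
\[
\E[\mathrm{Cost}]\ge W(\epsilon,\sigma)\,\log(1/\epsilon)^{-C}.
\]
This remains true if the $\cF_\ell$ are smooth and each evaluation also returns all derivatives of $\cF_\ell$.
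\end{theorem}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

Thus, $\gamma=(1-1/k)\beta$ is the threshold for a cost $\epsilon^{-2}$ that is uniform in the noise level. For infinitely smooth models, it becomes the classical MLMC threshold.

\begin{corollary}\label{cor:smooth}
Let Assumption~\ref{ass:hier} hold, let Assumption~\ref{ass:model} hold for every $k$, and let $Z(1)\ge z_0$. Then $\pi(\cQ)$ can be estimated with $p$-norm error $\mathcal O(\epsilon)$, uniformly in $\sigma\in(0,1]$, for a cost
\[
\mathrm{Cost}\lesssim\begin{cases}\epsilon^{-2}&\text{if }\beta>\gamma,\\ \epsilon^{-2\gamma/\beta-\nu}&\text{if }\beta\le\gamma,\end{cases}\qquad\text{for any }\nu>0.
\]
This applies to Examples~\ref{ex:darcy} and~\ref{ex:sde} with any hierarchy that satisfies Assumption~\ref{ass:hier}.
\end{corollary}
\begin{proof}
By \eqref{eq:W}, $W(\epsilon,\sigma)\le\epsilon^{-\max\{2,r/\alpha\}}$. Apply Theorem~\ref{thm:upper} with $k$ large. The examples are covered by Lemmas~\ref{lem:sde} and~\ref{lem:darcy}.
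\end{proof}

Up to $\nu$, these are the exponents that \cite[Theorem~1]{BIS} obtains for the mean-field approximation. In Example~\ref{ex:sde}, the Euler--Maruyama hierarchy has $\beta=\gamma=1$ and gives cost $\epsilon^{-2-\nu}$. If the diffusion fields commute, the Milstein hierarchy has $\beta=2$ and $\gamma=1$ and gives cost $\epsilon^{-2}$. Remark~\ref{rem:necessary} shows that neither part of Assumption~\ref{ass:model} can simply be dropped.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
In this section, $c$ denotes an exponent that depends only on $m$ and may increase from line to line. It is important that $c$ depends on neither $\theta$ nor $J$: we will first choose $\theta$ small, and then $J$ large.

There are $\lesssim M_\ell^c$ particles on level $\ell$, and $\chi$ vanishes outside $T$. Hence, for every realization,
\begin{equation}\label{eq:crude}
|\widehat S_\ell[\psi]|\lesssim M_\ell^c\sup_T|\psi|\qquad\text{and}\qquad \mathrm{Cost}(Y_\ell)\lesssim M_\ell^c\,\delta_\ell^{-r}.
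\end{equation}
We first transfer the assumptions to the random function $f$. Below, $|\cdot|_\infty$ is the supremum over $T'$.

\begin{lemma}\label{lem:reg}
The random function $f$ has a $C^1$ version. For every $p\ge2$, it satisfies $\E\|f\|^p_{C^{1,\alpha}(T')}\lesssim1$ and
\begin{equation}\label{eq:surerr}
\bigl\|\,|D^j(f_\ell-f)|_\infty\bigr\|_p\lesssim M_\ell^{1/2}\delta_\ell^{1-j/k}\quad(j=0,1),\qquad
\bigl\|\,|D^2f_\ell|_\infty\bigr\|_p\lesssim M_\ell^{1/2}\delta_\ell^{-1}.
\end{equation}
Moreover, $\E[\Delta(Dg(t))^{-(J-m)}]\lesssim1$ uniformly in $t\in T'$.
\end{lemma}
\begin{proof}
\emph{Smoothness.} Let $F$ be a polynomial in $u$. For $\tau\in\R^J$ with $|\tau|<1$, the chaos expansion in $\xi^1,\ldots,\xi^J$ reads
\[
F\Bigl(\sqrt{1-|\tau|^2}\,\xi^0+\sum_j\tau_j\xi^j\Bigr)
=\sum_{n\in\mathbb N_0^J}\frac{\tau^n}{n!}\,\mathcal I_n\Bigl(\bigl[(1-|\tau|^2)^{\mathsf N/2}D^{|n|}F\bigr](\xi^0)\Bigr).
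\]
Here $|n|=\sum_jn_j$, and $\mathcal I_n$ is the multiple Wiener integral of order $n_j$ in $\xi^j$. The identity is immediate for $F(u)=e^{\lambda\cdot u-|\lambda|^2/2}$, and follows for Hermite polynomials by differentiating in $\lambda$.

A derivative of order at most $k$ at $\tau=0$ is therefore a fixed linear combination of terms $\mathcal I_n([\mathsf N^iD^{|n|}F](\xi^0))$ with $2i+|n|\le k$. We apply Property~\ref{pr:meyer}, first conditionally on $\xi^0$ to $\mathcal I_n$ and then to $\mathsf N^i$. This bounds the $p$-norm of each term by a multiple of $\|F\|_{k,p}$.

Write $U(t)=\sum_j\mathsf a_j(t)\xi^j$, where $\mathsf a(t)=(1,t)/\sqrt{1+|t|^2}$ lies on the unit sphere. The law of the ensemble is invariant under rotations of the index $j$, so the same bound holds around every point of the sphere. By the chain rule and integration over $t$,
\[
\E\|F\circ U\|_{W^{k,p}(B)}^p\lesssim\|F\|_{k,p}^p\qquad\text{for every fixed cube }B\subset\R^J .
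\]
Approximate $\cF$ by polynomials in $\mathbb D^{k,p}$, with $p>kJ$. By Property~\ref{pr:morrey}, the compositions converge in $p$th mean in $W^{k,p}(B)$ and in $C^{1,\alpha}(B)$. For each $t$, the limit equals $\cF(U(t))$ almost surely. This gives the version and its moments.

\emph{Approximation.} Write $h=h_\ell$, and let $B$ contain all nodes of \eqref{eq:sur} that contribute on $T'$. There are $\lesssim h^{-J}$ of them. By Assumption~\ref{ass:hier}, the largest model error $\mathcal E$ at these nodes satisfies $\|\mathcal E\|_p\lesssim h^{-J/p}\delta_\ell$. For $t\in T'$, subtract the Taylor polynomial of $f$ at $t$ of degree $k-1$, which \eqref{eq:sur} reproduces. Property~\ref{pr:morrey} yields
\[
|D^j(f_\ell-f)(t)|\lesssim h^{-j}\bigl(h^{k-J/p}\|f\|_{W^{k,p}(B)}+\mathcal E\bigr),\qquad j=0,1.
\]
Also $|D^2f_\ell(t)|\lesssim h^{-2}(\sup_B|f|+\mathcal E)$. We have $h^k=\delta_\ell$, and $h^{-J/p}\le M_\ell^{1/2}$ for large $p$. This proves \eqref{eq:surerr} for large $p$, and hence for all $p$.

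\emph{Nondegeneracy.} Since $\partial_j\mathsf a(t)\perp\mathsf a(t)$, the Gaussian sequences $\partial_jU(t)$ are independent of $U(t)$. The chain rule $\partial_jg(t)=D\cG(U(t))\,\partial_jU(t)$ passes from polynomials to the limit in mean square. Conditionally on $U(t)$, the matrix $Dg(t)$ thus has the law of $\Sigma^{1/2}\,\Xi\,(D\mathsf a^\top D\mathsf a)^{1/2}$, where $\Xi$ is an $m\times J$ standard Gaussian matrix.

The matrix $D\mathsf a^\top D\mathsf a$ is uniformly positive definite on $T'$. The Cauchy--Binet formula then gives $\Delta(Dg(t))^2\gtrsim\det\Sigma\cdot\det(\Xi\Xi^\top)$ in this representation. The last factor is a product of independent chi-squared variables with $J,\ldots,J-m+1$ degrees of freedom, so its moment of order $-(J-m)/2$ is finite. Assumption~\ref{ass:model}(ii) handles the first factor.
\end{proof}

Let $E_\ell$ be the event that, with $M=M_\ell$ and $\delta=\delta_\ell$,
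\begin{enumerate}[label=(\alph*)]
\item $\|f\|_{C^{1,\alpha}(T')}\le M$;
\item $|f_\ell-f|_\infty\le M\delta$, \ $|Df_\ell-Df|_\infty\le M\delta^\alpha$, \ and $|D^2f_\ell|_\infty\le M/\delta$;
\item $\Delta(Dg)\ge1/M$ on every slice $P_I$.
\end{enumerate}
This event does not involve $\eta$, $\sigma$ or $y$. The map $g$ may well have critical points in the cube $T'$. The next lemma shows that the low-dimensional slices rarely come near them.

\begin{lemma}\label{lem:good}
It holds that $\Prob(E_\ell^{\mathsf c})\lesssim M_\ell^{-(J-2m^2-3m)}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:reg} and Markov's inequality, the probability that (a) or (b) fails decays faster than any power of $M$. Suppose that (a) holds and that (c) fails on $P_I$. Since $\alpha\ge1/2$, the function $\Delta(Dg)$ is $\frac12$-H\"older with constant $\lesssim M^m$. It is therefore below $2/M$ on a part of $P_I$ with $m$-dimensional volume $\gtrsim M^{-2m(m+1)}$. Consequently,
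\[
\int_{P_I}\Delta(Dg)^{-(J-m)}\gtrsim M^{J-m-2m(m+1)} .
\]
The left side has bounded expectation by Lemma~\ref{lem:reg}, because $x$ is independent of the ensemble. Markov's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lem:roots}
There is a constant $\ell_0$ such that, for $\ell\ge\ell_0$ and on $E_\ell$, the following holds for both $v=g$ and $v=g_\ell$. On all slices, $|Dv|\le2M$ and $\Delta(Dv)\ge1/(2M)$. For each retained $s$, the equation $v=z$ has exactly one root $t_s^v$ in the closed ball $B_s\subset P_I$ with center $s$ and radius $8R$. These roots satisfy
\begin{gather}
S[v,\psi]=\sum_{s\text{ retained}}\bigl(\Lambda_s\,\chi\,w_I(Dv)\,\psi\bigr)(t_s^v)\qquad\text{for every }\psi,\label{eq:rootsum}\\
|t_s-t_s^{g_\ell}|\le2^{-M},\qquad|t_s^{g_\ell}-t_s^g|\le2M^{m+2}\delta.\label{eq:rootdist}
\end{gather}
\end{lemma}
\begin{proof}
We choose $\ell_0$ so that $M$ exceeds the constants that occur below. In particular, $8R\le1$ and the balls $B_s$ lie in $T'$. The bound on $\theta$ gives $\delta\le M^{-3m-8}$ and $\delta^\alpha\le M^{-m-4}$. By (a) and (b), $|Dv|\le2M$, and the minors of $Dg$ and $Dg_\ell$ differ by $\lesssim M^m\delta^\alpha\le M^{-4}$. With (c), this proves the first claim.

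For any starting point $s$ and $t\in B_s$, we have $|Dv(t)-Dg_\ell(s)|\le M(8R)^{1/2}+2M\delta^\alpha\lesssim M^{-m-2}$. Hence
\begin{equation}\label{eq:local}
|Dv(t)-Dg_\ell(s)|\le\tfrac12M^{-m-1},\qquad|v(t)-g_\ell(t)|\le M\delta\le M^{-m-1}R .
\end{equation}
If $s$ is retained, \eqref{eq:local} shows that $t\mapsto t+K(z-v(t))$ has Lipschitz constant $1/2$ on $B_s$ and moves $s$ by at most $4R$. It is thus a contraction of $B_s$ into itself, and its fixed point is the unique root. The two contractions differ by at most $|K|M\delta$. This gives \eqref{eq:rootdist}.

To prove \eqref{eq:rootsum}, insert $\sum_s\Lambda_s=1$ into the definition of $S$. It remains to show that $s$ is retained whenever $v=z$ has a root $t\in P_I$ with $\Lambda_s(t)w_I(Dv(t))\ne0$. At such a root, $|t-s|\le R$ and $|\det(Dv(t))_I|\ge1/(4M)$. Therefore
\[
|(Dv(t))_I^{-1}|\le4M(2M)^{m-1}\le\tfrac12M^{m+1}.
\]
By \eqref{eq:local} and a Neumann series, $K$ exists and $|K|\le M^{m+1}$. Using \eqref{eq:local} again,
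\[
|K(z-g_\ell(s))|\le|K(v(t)-v(s))|+|K(v(s)-g_\ell(s))|\le\tfrac32R+R\le3R.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:coarse}
Fix $\theta$ and $p$, and let $J$ be large enough. Then $\bar Y:=S[g,q]$ satisfies $\E\bar Y=Z(\cQ)$, $\|\bar Y\|_{2p}\lesssim1$, and
\[
\|Y_\ell-\bar Y\|_p\lesssim M_\ell^c\,\delta_\ell^\alpha\qquad\text{for }\ell\le\ell_*.
\]
\end{lemma}
\begin{proof}
For each $t$, we have $\Delta(Dg(t))>0$ almost surely. The mean then follows from \eqref{eq:ens} and \eqref{eq:area2}. For all $\ell\ge\ell_0$, \eqref{eq:rootsum} gives $|\bar Y|\lesssim M_\ell^c$ on $E_\ell$. Since $M_\ell$ grows geometrically, Lemma~\ref{lem:good} turns this into $\|\bar Y\|_{2p}\lesssim1$ for large $J$.

Let $\ell\ge\ell_0$. On $E_\ell$, the cap $2M$ in \eqref{eq:Shat} is inactive. By \eqref{eq:rootdist} and $2^{-M}\lesssim\delta$, we have $|t_s-t_s^g|\lesssim M^c\delta$. Conditions (a) and (b) then give
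\[
|q_\ell(t_s)-q(t_s^g)|\lesssim M^c\delta,\qquad|Dg_\ell(t_s)-Dg(t_s^g)|\lesssim M^c\delta^\alpha .
\]
On the set of matrices with $|A|\le2M$ and $\Delta(A)\ge1/(2M)$, the numerator and denominator in \eqref{eq:w} have size and Lipschitz constant $\lesssim M^c$, and the denominator is at least $(2M)^{-2}$. So $w_I$ has Lipschitz constant $\lesssim M^c$ on this set. The same bound holds for $\Lambda_s\chi$. Comparing \eqref{eq:Shat} with \eqref{eq:rootsum} term by term gives $|Y_\ell-\bar Y|\lesssim M^c\delta^\alpha$ on $E_\ell$.

Outside $E_\ell$, H\"older's inequality, \eqref{eq:crude} and Lemma~\ref{lem:reg} give
\[
\|(Y_\ell-\bar Y)\mathbf 1_{E_\ell^{\mathsf c}}\|_p\lesssim M^c\,\Prob(E_\ell^{\mathsf c})^{1/(2p)}.
\]
This is $\lesssim M^c\delta$ once $\theta(J-2m^2-3m)\ge2p$. For the boundedly many levels $\ell<\ell_0$, it suffices that $\|Y_\ell\|_p+\|\bar Y\|_p\lesssim1$.
\end{proof}

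\begin{lemma}\label{lem:fine}
Fix $\theta$, $p$ and $\lambda>0$, and let $J$ be large enough. If $\ell_*$ is finite and $\delta_*\le\sigma^k$, there is a random variable $Y_\infty$ with
\[
\|Y_\ell-Y_\infty\|_p\lesssim M_\ell^c\,\delta_\ell/\sigma\quad\text{for }\ell\ge\ell_*,\qquad
|\E Y_\infty-Z(\cQ)|\lesssim\sigma^{-m}\delta_*^\lambda .
\]
\end{lemma}
\begin{proof}
Define $\cR_\infty$ as in \eqref{eq:Y} with $g$ in place of $g_\ell$, and let $Y_\infty=\widehat S_*[q\cR_\infty]$. On the unit ball, $b\mapsto e^{-\eta\cdot b-|b|^2/2}$ has size and Lipschitz constant at most $e^{2|\eta|}$. By \eqref{eq:crude},
\[
|Y_\ell-Y_\infty|\lesssim M_*^c\,e^{2|\eta|}(1+|q|_\infty)\,|f_\ell-f|_\infty/\sigma ,
\]
and the first claim follows from Lemma~\ref{lem:reg}. In the same way, $\|Y_\infty\|_2\lesssim M_*^c$.

The second claim is trivial if $\ell_*<\ell_0$, so let $\ell_*\ge\ell_0$. Put
\[
\mathcal L:=\frac{\rho_\sigma(g-y)}{\rho_\sigma(g_*-y)},\qquad S^\circ:=S[g_*,q\mathcal L].
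\]
On $E_*$, we have $|g-g_*|_\infty/\sigma\le\delta_*^{\alpha-\theta}\le1$, so the projection $\Pi$ is inactive. At any root of $g_*=y+\sigma\eta$, it follows that $\cR_\infty=\mathcal L$. Hence $S^\circ=S[g_*,q\cR_\infty]$ on $E_*$.

On that event, $\Lambda_s\chi\,w_I(Dg_*)\,q\cR_\infty$ has Lipschitz constant $\lesssim M_*^c\delta_*^{-2}e^{2|\eta|}$ on $B_s$. Here we used the bound on $D^2f_*$ in (b) and $\sigma\ge\delta_*$. By Lemma~\ref{lem:roots},
\[
\E\bigl[|Y_\infty-S^\circ|\,\mathbf 1_{E_*}\bigr]\lesssim M_*^c\delta_*^{-2}\,2^{-M_*}\lesssim\delta_*^\lambda .
\]
Next, \eqref{eq:area1} gives $\E_\eta|S^\circ|\lesssim\sigma^{-m}|q|_\infty$ for every ensemble and every $x$. As $E_*$ does not involve $\eta$,
\[
\E\bigl[|Y_\infty-S^\circ|\,\mathbf 1_{E_*^{\mathsf c}}\bigr]\lesssim(M_*^c+\sigma^{-m})\,\Prob(E_*^{\mathsf c})^{1/2}.
\]
Finally, \eqref{eq:ens}, \eqref{eq:area2} and the uniform distribution of $x$ give
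\[
Z(\cQ)-\E S^\circ=\E\bigl[\chi(x)\,q(x)\,\rho_\sigma(g(x)-y)\,\mathbf 1_{\Delta(Dg_*(x))=0}\bigr].
\]
The point $x$ lies on every slice, so the indicator vanishes on $E_*$. This term is therefore $\lesssim\sigma^{-m}\Prob(E_*^{\mathsf c})^{1/2}$ in absolute value. Lemma~\ref{lem:good} with $J$ large concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix one exponent $c$ that is valid in \eqref{eq:crude} and in Lemmas~\ref{lem:coarse} and~\ref{lem:fine}. We take $c\theta\le1/4$ and decrease $\theta$ further below. Then we choose $J$ according to those lemmas, with $\lambda=(m+1)/\theta$. Put
\[
v_\ell:=\begin{cases}\delta_\ell^{\alpha-c\theta}&\text{if }\ell\le\ell_*,\\ \delta_\ell^{1-c\theta}/\sigma&\text{if }\ell>\ell_*,\end{cases}
\qquad\kappa_\ell:=\delta_\ell^{-r-c\theta},\qquad
n_\ell:=\Bigl\lceil\epsilon^{-2}v_\ell\kappa_\ell^{-1/2}\sum_{j=0}^Lv_j\kappa_j^{1/2}\Bigr\rceil .
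\]
In both cases below, the lemmas give $\|Y_\ell-Y_{\ell-1}\|_p\lesssim v_\ell$. Since $\sum_\ell v_\ell^2/n_\ell\le\epsilon^2$, Property~\ref{pr:mz} gives $\|\widehat Z(\cQ)-\E Y_L\|_p\lesssim\epsilon$. We will also have $v_L\gtrsim\epsilon$, which absorbs the cost of rounding up $n_\ell$. Thus
\begin{equation}\label{eq:cost}
\mathrm{Cost}\lesssim\epsilon^{-2}\Bigl(\sum_{\ell=0}^Lv_\ell\kappa_\ell^{1/2}\Bigr)^2 .
\end{equation}

\emph{Case 1: $\gamma<\alpha\beta$ or $\epsilon\ge\sigma^{k-1}$.} Take $\ell_*=\infty$, and let $L$ be the first level with $v_L\le\epsilon$. The bias is $\lesssim\epsilon$ by Lemma~\ref{lem:coarse}, and $v_\ell^2\kappa_\ell=\delta_\ell^{2\alpha-r-3c\theta}$.

If $\gamma<\alpha\beta$, that is, $r<2\alpha$, the sum in \eqref{eq:cost} is bounded for small $\theta$, and the cost is $\lesssim\epsilon^{-2}$. Otherwise the last term dominates, and the cost is $\lesssim\epsilon^{-(r+c\theta)/(\alpha-c\theta)}$. For small $\theta$ this is at most $\epsilon^{-\nu-r/\alpha}$, which equals $\epsilon^{-\nu}W(\epsilon,\sigma)$ because $\epsilon\ge\sigma^{k-1}$.

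\emph{Case 2: $\gamma\ge\alpha\beta$ and $\epsilon<\sigma^{k-1}$.} Note that $\sigma>\epsilon$. Let $\ell_*$ be the first level with $\delta_*\le\min\{\sigma^k,\epsilon^\theta\}$, and let $L$ be the first with $\delta_L^{1-c\theta}\le\sigma\epsilon$. Then $L\ge\ell_*$. By Lemma~\ref{lem:fine}, the bias is $\lesssim\epsilon+\epsilon^{-m}\epsilon^{\theta\lambda}=2\epsilon$.

We have $\delta_L^{1-c\theta}\eqsim\sigma\epsilon\ge\epsilon^2$, so $\delta_L\gtrsim\epsilon^4$. It follows that $\tilde\epsilon:=e(\delta_L)=\delta_L/\sigma$ satisfies $\epsilon^{1+4c\theta}\lesssim\tilde\epsilon\le\epsilon$. For $\ell\le\ell_*$, the choice of $\ell_*$ gives
\[
\delta_\ell^\alpha/e(\delta_\ell)=\max\{1,\sigma\delta_\ell^{-1/k}\}\lesssim\epsilon^{-\theta}.
\]
For every $\ell\le L$, the definition of $W$ now yields
\[
v_\ell^2\kappa_\ell\lesssim\epsilon^{-(12c+2)\theta}\,e(\delta_\ell)^2\delta_\ell^{-r}\le\epsilon^{-(12c+2)\theta}\,\epsilon^2\,W(\tilde\epsilon,\sigma).
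\]
Insert this into \eqref{eq:cost}, and use \eqref{eq:scale} and $L\lesssim1+\log(1/\epsilon)$. For small $\theta$, the cost is $\lesssim\epsilon^{-\nu}W(\epsilon,\sigma)$.

In both cases $\|\widehat Z(\cQ)-Z(\cQ)\|_p\lesssim\epsilon$, and the same holds with $\cQ$ replaced by $1$. If $Z(1)\ge z_0$, then
\[
|\widehat\pi(\cQ)-\pi(\cQ)|\le\frac{|\widehat Z(\cQ)-Z(\cQ)|}{z_0}+\frac{|Z(\cQ)|\,|\widehat Z(1)-Z(1)|}{z_0^2}.
\]
Since $|Z(\cQ)|\le\|\bar Y\|_2\lesssim1$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We perturb a linear model in many disjoint cells. The perturbations are too small for the coarse levels to see, but they change the thickness of the posterior layer in each cell.

\emph{The problems.} Let $\delta\in(0,1]$ and $h=\max\{\sigma,\delta^{1/k}\}$, so that $\delta/h=e(\delta)$ and $\delta\le h^k\le1$. Let $0\le d\le2\log_2(1/\epsilon)$ be an integer and $n=2^d$. Write the parameter as $u=(x,w_0,\ldots,w_d)$ with $x\in\R^m$.

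Fix a smooth function $\vartheta\colon\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $j\in\{\pm1\}^d$, let $b_j(w)=\prod_{i=1}^d\vartheta(j_i\,d\,w_i)$, where an empty product is $1$. These $n$ functions live on different orthants. A union bound on the events $|w_i|<1/d$ gives $\sum_j\E b_j\ge1-\sqrt{2/\pi}>1/5$.

For signs $s_j\in\{\pm1\}$, and with $\mathbf e_1$ the first unit vector, define $y=0$, $\cQ=\tanh w_0$, and
\[
\cG(u)=x+\delta\,B(w)\tanh(x_1/h)\,\mathbf e_1,\qquad B(w)=\lambda\tanh(w_0)\sum_js_jb_j(w).
\]
The hierarchy is $\cF_\ell=(x,\cQ)$ if $\delta_\ell\ge\delta$, and $\cF_\ell=\cF$ otherwise.

Each partial derivative of $\cG-x$ of order at most $k$ is $\lesssim\lambda(1+d)^k$, and $\lesssim(1+d)^k$ of them are nonzero. Take $\lambda=c_0\log(1/\epsilon)^{-2k}\le1/2$ with a small constant $c_0$. Then all derivatives of $\cG-x$ up to order $k$ have Hilbert--Schmidt norm at most $1/2$. It follows that $\Sigma\succeq I/4$. Also $|\cG-x|\le\delta$. So Assumptions~\ref{ass:hier} and~\ref{ass:model} hold with constants that depend only on $m$, $k$ and $p$.

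\emph{Their posteriors.} For a number $|B|\le1/2$, let $\zeta(B)=\E_x[\rho_\sigma(\cG)]$ be the evidence given $B(w)=B$. The first component $G$ of $\cG$ satisfies $G/x_1\in[1/2,3/2]$. Since $\sigma\le1$, this gives $\zeta\eqsim1$, and hence $Z(1)\eqsim1$, which fixes $z_0$. Furthermore,
\[
-\zeta'(B)=\E_x\bigl[\sigma^{-2}\,G\,\delta\tanh(x_1/h)\,\rho_\sigma(\cG)\bigr]\gtrsim\delta/h=e(\delta).
\]
Indeed, the integrand is nonnegative, and on $\{|x|\le\sigma\}$ it is $\gtrsim\sigma^{-2-m}x_1^2\,\delta/h$.

Changing the sign $s_j$ has the same effect as reflecting $w_0$ within cell $j$. Therefore $Z(1)$ does not depend on the signs, and
\[
Z(\cQ)=\sum_js_j\,\E\bigl[\tanh(w_0)\bigl(\zeta(\lambda\tanh(w_0)b_j)-\zeta(0)\bigr)\bigr].
\]
By symmetry, the expectation is the same for every $j$. It is negative, with size $\gtrsim\lambda e(\delta)\E b_j$. So there is a constant $c_1\in(0,1]$ such that
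\begin{equation}\label{eq:mean}
\pi(\cQ)=-\frac\kappa n\sum_js_j,\qquad\kappa\ge c_1\lambda\,e(\delta),
\end{equation}
where $\kappa$ does not depend on the signs.

\emph{Counting evaluations.} Let $\epsilon'=2\epsilon/(c_1\lambda)$, which lies in $[\epsilon,1]$ for small $\epsilon$. Choose $\delta$ to attain the maximum in the definition of $W(\epsilon',\sigma)$. Let $n$ be the largest power of two with $n\le(e(\delta)/\epsilon')^2$. Then $d$ is in the permitted range, and $\kappa^2\ge4\epsilon^2n$.

Draw the signs independently and uniformly. An evaluation on a level with $\delta_\ell\ge\delta$ reveals nothing about them. Any other evaluation costs more than $\delta^{-r}$, and its result, including all derivatives, depends on at most one sign. We reveal that sign to the algorithm. Let $n'$ be the number of signs revealed when it stops.

Given the internal randomness of the algorithm and all revealed signs, the other $n-n'$ signs are still independent and uniform. By \eqref{eq:mean}, the mean-square error averaged over the problems is at least
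\[
\kappa^2\,\frac{n-\E n'}{n^2}\ge4\epsilon^2\Bigl(1-\frac{\E n'}n\Bigr).
\]
It is at most $\epsilon^2$ by hypothesis, so $\E n'\ge3n/4$. The average cost is thus at least
\[
\tfrac34\,n\,\delta^{-r}\ge\tfrac38\,W(\epsilon',\sigma).
\]
Some choice of signs has at least this expected cost, and \eqref{eq:scale} concludes the proof.\qed

\begin{remark}[On Assumption~\ref{ass:model}]\label{rem:necessary}
The construction also works with $k=1$ and $\delta=h=\sigma$. All models are then uniformly Lipschitz, as in \cite[Assumption~1]{BIS}, and nondegenerate. The cost is at least $\epsilon^{-2}\sigma^{-r}$, up to powers of $\log(1/\epsilon)$. So Lipschitz bounds alone allow no cost bound that is uniform in $\sigma$.

Smoothness alone does not allow one either. Take $m=1$, $y=\sigma$, $\cQ=\tanh u_1$ and $\cG=\pm C\sigma\epsilon\tanh u_1$, approximated by zero while $\delta_\ell\ge C\sigma\epsilon$. For large $C$ and small $\epsilon$, the two posterior expectations differ by more than $4\epsilon$. The counting argument with $n=1$ gives a cost $\gtrsim(\sigma\epsilon)^{-r}$.
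\end{remark}

\section{Conclusions}\label{sec:concl}
For nondegenerate models with $k\ge2$ derivatives, a fixed number of observations, and evidence bounded from below, we have determined the worst-case cost of a posterior expectation up to an arbitrarily small power of the tolerance. For infinitely smooth models, this cost has the usual MLMC exponent, uniformly in the noise level and in the dimension of the parameter. Models whose error is far above the noise remain useful, because the levels are coupled through the positions of particles that fit the same perturbed data. Derivatives of the approximate models do not improve the worst-case exponents.

These are asymptotic results, and we have not tested the algorithm numerically. Its constants grow quickly with the number of observations and as $\nu\to0$, because it searches each slice on a grid and interpolates on tensor stencils. It would be valuable to find structural conditions under which one gain, shared by all particles as in \cite{BIS}, can replace this search. Our results also do not cover problems with fewer parameters than observations, such as the 16-mode Darcy experiment of \cite{BIS}, or filtering over a growing number of observation times.

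\appendix
\section{Verification of the assumptions for specific models}\label{sec:app}

\begin{lemma}\label{lem:sde}
Example~\ref{ex:sde} satisfies Assumption~\ref{ass:model} for every $k$.
\end{lemma}
\begin{proof}
Solutions of SDEs with such coefficients belong to every $\mathbb D^{k,p}$ \cite[Section~2.2]{Nualart}, which gives part (i). Under the uniform H\"ormander condition, the inverse determinant of the Malliavin matrix of the time-one solution has all moments, uniformly in the starting point \cite{KS}.

Let $\Sigma_n$ be the Gram matrix of the Malliavin derivative of $X_n$, restricted to the time interval $[n-1,n]$. By the Markov property, $1/\det\Sigma_n$ has all moments. The derivatives of $X_1,\ldots,X_{n-1}$ vanish on that interval. Block Gram--Schmidt orthogonalization thus shows that the Malliavin matrix of $(X_1,\ldots,X_N)$ has determinant at least $\prod_n\det\Sigma_n$. Its norm has all moments, so the inverse of its smallest eigenvalue has all moments too. Since $H$ has full row rank, part (ii) follows.
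\end{proof}

\begin{lemma}\label{lem:darcy}
Example~\ref{ex:darcy} satisfies Assumption~\ref{ass:model} for every $k$.
\end{lemma}
\begin{proof}
The series for $\log a$ converges almost surely in $C^{1/2}(\bar{\mathcal D})$. We write $\mathsf K$ for quantities of the form $\exp(C(1+\|\log a\|_{C^{1/2}}))$, where $C$ may differ between occurrences. By Fernique's theorem, they have all moments.

\emph{Smoothness.} Extend $a$ evenly, and $P$ and $f_0$ oddly, to the torus $\R^2/(2\mathbb Z)^2$. There, $-\nabla\cdot(a\nabla\,\cdot\,)$ is an isomorphism from the mean-zero functions in $C^{1,1/2}$ onto the divergences of $C^{1/2}$ vector fields. Its inverse has norm at most $\mathsf K$. This follows from the energy estimate and the Schauder estimate \cite[Chapter~8]{GT}, applied on balls of radius $(1+\|\log a\|_{C^{1/2}})^{-2}$.

The operator depends smoothly on $\log a$. Hence $\log a\mapsto P$ is smooth from $C^{1/2}$ to $C^{1,1/2}$, with each derivative bounded by some $\mathsf K$. For a bounded $j$-linear form $\mathcal T$ on $C^{1/2}$, the squared Hilbert--Schmidt norm in the coordinates $u$ equals $\E|\mathcal T(\Phi_1,\ldots,\Phi_j)|^2\lesssim\|\mathcal T\|^2$, where the $\Phi_i$ are independent copies of $\log a$. Truncating the series and passing to the limit gives part (i).

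\emph{Nondegeneracy.} Let $x_1,\ldots,x_m$ be the observation points, and fix a unit vector $\lambda\in\R^m$. Let $v$ be the combination of the Green's functions with poles $x_i$ and coefficients $\lambda_i$. Stampacchia's estimate \cite{Stampacchia} gives $\|v\|_{W_0^{1,3/2}}\lesssim1/\min a\le\mathsf K$. The derivative of $\lambda\cdot\cG$ with respect to $\log a$ in a direction $\psi$ is
\[
-\int_{\mathcal D}\psi\,\Upsilon,\qquad\text{where }\Upsilon:=a\nabla v\cdot\nabla P\quad\text{and}\quad\|\Upsilon\|_{L^{3/2}}\le\mathsf K .
\]
We construct a direction in which it is not too small.

First, testing the equation for $P$ with $v^2/2\in W_0^{1,1}$ gives $\int v\Upsilon=\frac12\int f_0v^2$. To bound this from below, take $\zeta\in C_c^\infty(\mathcal D)$ with $\zeta(x_i)=\lambda_i$ and $\|\zeta\|_{C^2}\lesssim1$. Mollify $a$ at a scale $h\le1$ and integrate the smooth part by parts:
\[
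1=\int a\nabla v\cdot\nabla\zeta\le\mathsf K\bigl(h^{1/2}+h^{-1}\|v\|_{L^2}\bigr).
\]
Choosing $h$ so that the first term is $1/2$ gives $\|v\|_{L^2}\ge1/\mathsf K$, and hence $\int v\Upsilon\ge1/\mathsf K$.

Second, the direction must have mean zero. The odd extension of $P$ has zero gradient at the corner $0$. The odd extension of $v$ solves the homogeneous equation near this corner, so $|\nabla v|\le\mathsf K$ there by the interior Schauder estimate. Thus $|\Upsilon(x)|\le\mathsf K|x|^{1/2}$ near $0$. Let $b$ be a smooth probability density in $\mathcal D$, rescaled to lie within distance $h$ of $0$, and put $\psi=v-(\int v)\,b$. For a suitable $h=1/\mathsf K$,
\[
\int\psi=0,\qquad\int\psi\Upsilon\ge1/\mathsf K,\qquad\|\psi\|_{W^{1,3/2}}\le\mathsf K.
\]

Third, let $\psi_N$ be the cosine series of $\psi$, truncated to $|i|\le N$. The Sobolev embeddings $W^{1,3/2}\subset H^{1/2}$ and $H^{1/3}\subset L^3$ on the torus give $\|\psi-\psi_N\|_{L^3}\le\mathsf KN^{-1/6}$. For a suitable $N=\mathsf K$, we therefore still have $\int\psi_N\Upsilon\ge1/\mathsf K$. In the coordinates $u$, the direction $\psi_N$ has norm $\lesssim N^2\|\psi\|_{L^2}\le\mathsf K$. Hence $\lambda^\top\Sigma\lambda\ge1/\mathsf K$, uniformly in $\lambda$, which proves part (ii).
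\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGT} K.~X. Au, M.~M. Graham, and A.~H. Thiery. Manifold lifting: scaling Markov chain Monte Carlo to the vanishing noise regime. \emph{J. R. Stat. Soc. B}, 85, 2023.
\bibitem{BC} V.~Bally and L.~Caramellino. On the distances between probability density functions. \emph{Electron. J. Probab.}, 19, 2014.
\bibitem{BSHL} J.~M. Bardsley, A.~Solonen, H.~Haario, and M.~Laine. Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. \emph{SIAM J. Sci. Comput.}, 36, 2014.
\bibitem{BBT} C.~Bayer, C.~Ben Hammouda, and R.~Tempone. Multilevel Monte Carlo with numerical smoothing for robust and efficient computation of probabilities and densities. \emph{SIAM J. Sci. Comput.}, 46, 2024.
\bibitem{BJLTZ} A.~Beskos, A.~Jasra, K.~Law, R.~Tempone, and Y.~Zhou. Multilevel sequential Monte Carlo samplers. \emph{Stochastic Process. Appl.}, 127, 2017.
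\bibitem{BIS} A.~Bouillon, T.~Ingelaere, and G.~Samaey. Single-ensemble multilevel Monte Carlo for discrete ensemble Kalman methods. arXiv:2405.10146, 2024.
\bibitem{BS} A.~Bouillon and G.~Samaey. Convergence of a single-ensemble multilevel scheme for McKean--Vlasov SDEs. arXiv:2609.10000, 2026.
\bibitem{CT} A.~J. Chorin and X.~Tu. Implicit sampling for particle filters. \emph{Proc. Natl. Acad. Sci. USA}, 106, 2009.
\bibitem{CDMR} J.~Creutzig, S.~Dereich, T.~M\"uller-Gronbach, and K.~Ritter. Infinite-dimensional quadrature and approximation of distributions. \emph{Found. Comput. Math.}, 9, 2009.
\bibitem{DKST} T.~J. Dodwell, C.~Ketelsen, R.~Scheichl, and A.~L. Teckentrup. Multilevel Markov chain Monte Carlo. \emph{SIAM Rev.}, 61, 2019.
\bibitem{ESS} O.~G. Ernst, B.~Sprungk, and H.-J. Starkloff. Analysis of the ensemble and polynomial chaos Kalman filters in Bayesian inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.}, 3, 2015.
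\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{FLLL} E.~Fourni\'e, J.-M. Lasry, J.~Lebuchoux, and P.-L. Lions. Applications of Malliavin calculus to Monte-Carlo methods in finance II. \emph{Finance Stoch.}, 5, 2001.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 2008.
\bibitem{GNR} M.~B. Giles, T.~Nagapetyan, and K.~Ritter. Multilevel Monte Carlo approximation of distribution functions and densities. \emph{SIAM/ASA J. Uncertain. Quantif.}, 3, 2015.
\bibitem{Gut} A.~Gut. \emph{Probability: A Graduate Course}. Springer, second edition, 2013.
\bibitem{HLT} H.~Hoel, K.~J.~H. Law, and R.~Tempone. Multilevel ensemble Kalman filtering. \emph{SIAM J. Numer. Anal.}, 54, 2016.
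\bibitem{ILS} M.~A. Iglesias, K.~J.~H. Law, and A.~M. Stuart. Ensemble Kalman methods for inverse problems. \emph{Inverse Problems}, 29, 2013.
\bibitem{JKLZ} A.~Jasra, K.~Kamatani, K.~J.~H. Law, and Y.~Zhou. Multilevel particle filters. \emph{SIAM J. Numer. Anal.}, 55, 2017.
\bibitem{KS} S.~Kusuoka and D.~Stroock. Applications of the Malliavin calculus, Part II. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, 32, 1985.
\bibitem{MW} E.~Meeds and M.~Welling. Optimization Monte Carlo: efficient and embarrassingly parallel likelihood-free inference. In \emph{Advances in Neural Information Processing Systems 28}, 2015.
\bibitem{MAM} I.~Murray, R.~P. Adams, and D.~J.~C. MacKay. Elliptical slice sampling. In \emph{Proceedings of AISTATS}, 2010.
\bibitem{Novak} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349, Springer, 1988.
\bibitem{Nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.
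\bibitem{SST} R.~Scheichl, A.~M. Stuart, and A.~L. Teckentrup. Quasi-Monte Carlo and multilevel Monte Carlo methods for computing posterior expectations in elliptic inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.}, 5, 2017.
\bibitem{SSW} C.~Schillings, B.~Sprungk, and P.~Wacker. On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. \emph{Numer. Math.}, 145, 2020.
\bibitem{Stampacchia} G.~Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier}, 15, 1965.
\end{thebibliography}

\end{document}
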